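# THE PHOTON COST OF COMPRESSION IN POISSON LOW-RANK MATRIX RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known error bounds for compressive low-rank matrix recovery from Poisson counts deteriorate as the number of measurements $N$ grows at a fixed intensity $I$. We ask how the error depends on $N$ for the best non-negative, flux-preserving sensing operator. Consider non-negative $d_1\times d_2$ matrices of rank at most $r$, where $2\le r\le d_1\le d_2=d$ and $Crd\le N\le d_1d_2$. We prove that the minimax relative error in the entrywise $\ell_1$ norm is of order
$$\min\Big\{1,\sqrt{\frac{rd}{I}\cdot\frac{d_1d_2}{N}}\Big\}.$$
Thus the photon requirement is proportional to the compression ratio. The result has no logarithmic factors or incoherence assumptions, but its estimator is not known to be efficient. In the Frobenius norm, compression is almost free in the worst case. For $r\le d/\log d$ and $I\ge d$, a convex program with $O(rd)$ measurements has error $O(\sqrt{I\log d})$, compared with the earlier $O(\sqrt{NI})$. Both gains require detectors that operate in parallel.

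***Index Terms***— Low-rank matrix recovery, Poisson noise, flux preservation, sensing design, minimax bounds

## 1. INTRODUCTION

Poisson low-rank matrix recovery is the task of estimating a low-rank matrix $M\in\mathbb R_+^{d_1\times d_2}$ from $N$ independent counts $y\sim\mathrm{Poisson}(\mathcal A(M))$. The linear operator $\mathcal A$ describes an optical system, so it can neither subtract light nor create it [2]. The intensity $I=\|M\|_{1,1}=\sum_{a,b}|M_{ab}|$ is therefore a photon budget shared by all the measurements. Throughout, $2\le d_1\le d_2=d$ and $K=d_1d_2$.

Bohra and Rajwade [1] minimize the nuclear norm subject to a constraint on the Anscombe residual. For rank $r$ and $N\gtrsim rd$, they bound $\|M^\star-M\|_F/I$ by a multiple of $\sqrt{N/I}$. They attribute the growth in $N$ to the smaller number of photons per measurement, and leave lower bounds for future work. Their operator, however, is only one of many that obey the physical constraints. This suggests a question: *at a fixed photon budget, what are additional measurements worth when the operator is chosen optimally?*

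We study the Frobenius loss of [1] and also the loss $\|\hat M-M\|_{1,1}/I$, which measures the fraction of misplaced light. The second is the more demanding one. For a nearly flat image, even the zero estimate has $\|\hat M-M\|_F/I\approx K^{-1/2}$.

Earlier work mostly fixes a dense operator with entries of order $1/N$. Cao and Xie [3] analyze penalized likelihood for such an operator, and their bound also has a term that grows with $N$. For sparse vectors, Jiang, Raskutti and Willett [4] show that the minimax risk of such operators does not improve with $N$. Expander operators were used for sparse Poisson recovery in [5]. When every entry is observed directly, the $\ell_1$ rate for low-rank matrices is $\sqrt{rd/I}$ up to logarithms [6, 7]; see [8] for Frobenius bounds.

A flux-preserving operator is also a channel through which each photon passes, which connects our question to estimation under communication constraints. Restricting each sample to $L$ possible messages costs a factor $K/L$ in sample size for an unstructured distribution [9]. For a sparse distribution, the sparsity replaces $K$, up to logarithms [10]. We find that low rank gives no such relief. The closest precedent for our upper bound is the domain compression lemma of [11], which controls the $\ell_1$ distance of a *fixed* pair of distributions under a random hash. We need a single operator that works for all pairs of low-rank matrices.

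Our contributions are as follows:

1. For $r\ge2$ and $N\ge Crd$, we determine the minimax $\ell_1$ error over all physical operators, up to absolute constants. The result covers every degree of parallelism, from the single-pixel camera to a full detector array.
2. For $r\le d/\log d$ and $I\ge d$, we give an operator and a convex estimator that replace the factor $N$ in the bound of [1] by $\log d$.
3. We prove lower bounds showing that, for $r\ge2$ and large $I$, no estimator can obtain these gains with the operator of [1, 3].

## 2. LINEAR SENSING OPERATOR

Write $[\mathcal A(M)]_i=\langle A_i,M\rangle$. The physical constraints are the entrywise inequalities $A_i\succeq0$ and $\sum_iA_i\preceq\mathbf 1$. We measure the parallelism of the operator by
$$\Lambda(\mathcal A)=\sum_i\|A_i\|_\infty\le\min\{N,K\},$$
where $\|\cdot\|_\infty$ is the largest absolute entry. For a channel, $\log\Lambda$ is known as the maximal leakage [12]. A camera that divides its time among exposures, each using at most $L$ detectors, has $\Lambda\le L$. The operator of [1, 3] has $\Lambda\le1$.

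Let $\mathfrak A(N,L)$ be the set of physical operators with at most $N$ measurements and $\Lambda\le L$. The condition on $\Lambda$ is vacuous when $L=\min\{N,K\}$.

Our operators are built from *blocks*. A block is a map $\Phi X=(\langle\phi_i,X\rangle)_{i\le n}$, where each $\phi_i$ has entries in $\{0,\pm1\}$. We use two kinds.

- A **hash block** with parameters $(s,b)$ consists of $s$ independent uniformly random maps from the $K$ positions to $b$ buckets, as in CountSketch [13]. For each of the $n=sb$ buckets, $\phi_i$ has independent random signs on that bucket and is zero elsewhere.
- A **Bernoulli block** with parameters $(n,q)$ has independent entries, equal to $+1$ and to $-1$ with probability $q/2$ each. Here we put $s=nq$.

A block is implemented by the $2n$ non-negative matrices
$$A_i^{\pm}=\frac{\phi_i^{\pm}}{4s},\tag{1}$$
where $\phi_i^\pm$ are the positive and negative parts of $\phi_i$. If every position occurs in at most $2s$ of the $\phi_i$, the block uses at most half of the flux. It contributes at most $n/(2s)$ to $\Lambda$. Hence two such blocks with $n\le N/4$ and $n/s\le L$ form an operator in $\mathfrak A(N,L)$.

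## 3. THEORETICAL RESULTS

We first state a deterministic property of the operator, and then the two error bounds. The proofs are in the supplemental material. The letters $c,C,C_0,\dots$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

**Theorem 3.1.** *Let $r\ge1$, $N\ge C_0rd$ and $1\le L\le\min\{N,K\}$. There is an operator $\mathcal A\in\mathfrak A(N,L)$, made of two hash blocks, such that every real matrix $X$ of rank at most $2r$ satisfies*
$$\|\mathcal A(X)\|_1\ge c\sqrt{L/K}\,\|X\|_{1,1}.$$

Let $\mathcal M$ be the set of non-negative matrices of rank at most $r$ and intensity $I$. Define
$$\mathcal R_1=\inf_{\mathcal A\in\mathfrak A(N,L)}\ \inf_{\hat M}\ \sup_{M\in\mathcal M}\frac{\mathbb E\|\hat M-M\|_{1,1}}{I},$$
and define $\mathcal R_F$ in the same way with the Frobenius norm. The operator is fixed before $M$ is chosen, and the expectation is over the counts alone.

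**Theorem 3.2.** *Let $2\le r\le d_1$, $N\ge C_0rd$, $1\le L\le\min\{N,K\}$ and $I>0$. Then*
$$\mathcal R_1\asymp\min\Big\{1,\sqrt{\frac{rd}{I}\cdot\frac KL}\Big\}.$$
*The lower bound does not require $N\ge C_0rd$.*

For the convex estimator, add zero rows so that all matrices are $d\times d$. Take Bernoulli blocks $\Phi$ and $\Psi$ with $n=C_3rd$ and respective densities
$$q=\max\Big\{\frac1L,\frac{\log d}{rd}\Big\},\qquad q'=\max\Big\{\frac1L,\frac1r\Big\}.$$
Put $s=nq$ and $s'=nq'$. The counts from the first block give $z_i=4s(y_i^+-y_i^-)$, so that $\mathbb Ez=\Phi M$. Define $z'$ from the second block in the same way. Let $\|X\|_{[r]}$ be the Euclidean norm of the $r$ largest entries of $X$ in absolute value. The estimator is
$$M^\star\in\arg\min_{M'\succeq0}\ \|M'\|_*+\lambda\sqrt r\,R(M'),\tag{2}$$
$$R(M')=\frac{\|z-\Phi M'\|_2}{\sqrt s}+\frac{\|\Psi^*(z'-\Psi M')\|_{[r]}}{s'},$$
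where $\lambda$ is an absolute constant. This is a convex program, and it does not use the value of $I$.

**Theorem 3.3.** *Let $1\le r\le\min\{d_1,d/\log d\}$, $N\ge C_0rd$ and $L\ge1$. With probability at least $1/2$, the two blocks form an operator in $\mathfrak A(N,L)$ for which every non-negative $M$ of intensity $I\ge d$ satisfies*
$$\frac{\mathbb E\|M^\star-M\|_F}{I}\le C\sqrt{\frac{rd/L+\log d}{I}}+\frac{2\|M-M_r\|_*}{\sqrt r\,I}.$$
*Here $M_r$ is a best rank-$r$ approximation of $M$. Conversely, for all $2\le r\le d_1$, $N\ge1$, $L\ge1$ and $I>0$,*
$$\mathcal R_F\ge c\min\Big\{\frac1{\sqrt{rd}},\sqrt{\frac{rd/L+1}{I}}\Big\}.$$

**Remarks:**

1. Take $L=N\le K$ in Theorem 3.2. A small relative error $\delta$ requires an intensity of order $(rd/\delta^2)(K/N)$, and this intensity suffices. The operator of [1, 3] needs of order $N$ times more photons, whatever the estimator.

2. Rank one is an exception. Such a matrix is determined by its row and column sums, so $d_1+d_2$ detectors give error $O(\sqrt{d/I})$. For square matrices, $N=\lceil2C_0d\rceil$ and a fixed small error, $O(d)$ photons suffice at rank one, whereas rank two needs order $d^2$.

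3. When $N\asymp rd$ and $I\ge N$, the Anscombe constraint of [1] attains the rate of Theorem 3.2 with our operator. Suppose that $M,M'\in\mathcal M$ both satisfy
$$\big\|\sqrt{y+3/8}-\sqrt{\mathcal A(\cdot)+3/8}\big\|_2\le\tau\sqrt N.$$
Cauchy–Schwarz gives $\|\mathcal A(M-M')\|_1\le4\tau\sqrt{N(I+N)}$, and Theorem 3.1 applies. The true $M$ is feasible with probability at least $1-\tau^{-2}$, since each squared residual has mean at most one.

4. Let $r\ge2$ and $L\le rd/\log d$ in Theorem 3.3. Then (2) is minimax optimal in the Frobenius norm for $I\ge(rd)^2/L$. Since $\|X\|_{1,1}\le\sqrt K\|X\|_F$, it is also optimal in $\ell_1$ for $I\ge rdK/L$. For larger $L$ and $I\ge rd(rd/L+1)$, its Frobenius error is within a factor $C\sqrt{\log d}$ of optimal.

5. Very sparse operators cannot in general have the restricted isometry property [14], on which the analysis in [1] rests. In (2), the first residual controls all but the $r$ largest entries of the error, and the second controls those $r$ entries. The two terms are modelled on the square-root lasso [15] and the Dantzig selector [16].

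## 4. CONCLUSION

For rank at least two and $N\ge C_0rd$, the number of photons needed for accurate $\ell_1$ recovery is inversely proportional to the parallelism of the best sensing operator. In the Frobenius norm, under the conditions of Theorem 3.3, $O(rd)$ parallel detectors already give error $O(\sqrt{I\log d})$. We have not determined whether this logarithm is necessary. We also have no efficient estimator with the exact $\ell_1$ rate when $L\gg rd/\log d$. Read-out noise, which penalizes additional detectors, is a further direction for study.

## SUPPLEMENTAL MATERIAL

### S1. Notation and tools

For a matrix $X$, let $x_1\ge x_2\ge\cdots$ be its absolute entries in decreasing order. Let $X_S$ be its restriction to a set $S$ of positions, and $\|X\|$ its spectral norm.

We use symmetrization, contraction, and the inequalities of Chernoff, Bernstein and McDiarmid [18], together with the following results.

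- **(T1)** Warren's bound [17]: $n$ real polynomials of degree at most four in $v$ variables have at most $(32e\max\{n/v,1\})^v$ sign patterns in $\{-,0,+\}^n$.
- **(T2)** For $Y$ i.i.d. samples and a class of sets of VC dimension at most $V\geq1$, the expected largest deviation of a count from its mean is at most $C\sqrt{VY}$ [18].
- **(T3)** Talagrand's convex concentration [18]: a convex $B$-Lipschitz function of independent variables in $[-1,1]$ deviates from its mean by more than $u$ with probability at most $Ce^{-cu^2/B^2}$.
- **(T4)** Bousquet's inequality [18]: let $W$ be a sum of independent centered vectors of length at most $B$, with variance at most $\sigma^2$ in each unit direction. Then $\|W\|_2\le2\mathbb E\|W\|_2+C\sigma\sqrt u+CBu$ with probability at least $1-e^{-u}$.
- **(T5)** Seginer's theorem [19]: for a matrix with i.i.d. centered entries, the expected spectral norm is at most $C$ times the expected largest Euclidean norm of a row or column.

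### S2. Proof of Theorem 3.1

Put $\ell=\log(eK/L)\ge1$. Take hash blocks $\Phi_1,\Phi_2$ with
$$b_1=\lceil L/8\rceil,\qquad b_2=\lceil L/(C_1\ell)\rceil,\qquad s_h=\lfloor N/(4b_h)\rfloor\quad(h=1,2),$$
where $C_1\ge8$. Each block has $b_h\le L$ and $N/8\le n\le N/4$, so the operator belongs to $\mathfrak A(N,L)$. Write $\alpha=\|\mathcal A(X)\|_1$. By (1), $\|\Phi_hX\|_1/s_h\le4\alpha$.

A pair $(X,t)$, with $X=PQ^T$ of rank at most $2r$ and $t\in\mathbb R$, is described by at most $v=5rd$ real variables.

**Step 1: signs.** This step is a small-ball argument in the manner of [20]. Fix the buckets $B_1,\dots,B_n$ of either block. We claim that, with probability at least $0.9$, all $X$ of rank at most $2r$ and all $t>0$ satisfy
$$\#\{i:\|X_{B_i}\|_F\ge t\}\ge n/500\quad\Longrightarrow\quad\|\Phi X\|_1\ge cnt.\tag{3}$$

If $\|X_{B_i}\|_F\ge t$, the Paley–Zygmund inequality gives $\mathbb P(|\langle\phi_i,X\rangle|\ge t/2)\ge3/16$. The $\phi_i$ are independent once the buckets are fixed. Apply (T1) to the polynomials $\langle\phi_i,PQ^T\rangle^2-t^2/4$. By symmetrization, the expected supremum over $(X,t)$ of the shortfall of $\#\{i:|\langle\phi_i,X\rangle|\ge t/2\}$ below its mean is at most
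$$2\sqrt{2nv\log(32en/v)}.$$
For large $C_0$ this is at most $10^{-5}n$. By Markov's inequality, the supremum is at most $10^{-4}n$ with probability at least $0.9$. Since $3/(16\cdot500)>10^{-4}$, (3) follows.

**Step 2: small entries.** By (T1), the logarithm of the number of level sets $\{e:|X_e|\ge t\}$ is at most
$$v\log(32e)+v\log^+(K/v)\le5N+v(\ell+N/v)\le7N\ell.$$
Fix a level set $S$ of size $j\ge k_1:=C_2L\ell$, and a collection $\mathcal B$ of at least half the buckets of $\Phi_1$. The number of incidences between $S$ and $\mathcal B$ is a sum of independent indicators with mean $j|\mathcal B|/b_1\ge js_1/2$. It falls below a quarter of its mean with probability at most
$$e^{-js_1/8}\le e^{-C_2N\ell/64}.$$
There are at most $2^N$ collections $\mathcal B$. For large $C_2$, a union bound shows that, with probability at least $0.9$, every such level set puts at least $j/(4b_1)$ positions into at least half of the buckets.

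For $j\ge k_1$ with $x_j>0$, apply this to the level $x_j$, and use (3) with $t=x_j\sqrt{j/(4b_1)}$. We obtain
$$x_j\le\frac{C\alpha}{\sqrt{Lj}}\qquad(j\ge k_1).\tag{4}$$

**Step 3: expansion.** Put $k=\lfloor b_2/240\rfloor$. We claim that, with probability at least $0.9$, every set of $j\le\max\{2k,1\}$ positions meets at least $\frac{15}{16}js_2$ buckets of $\Phi_2$.

This is immediate if $k=0$. Otherwise $s_2\ge C_1\ell/16$ and $K/b_2\le C_1\ell e^\ell$. Reveal the $js_2$ hash values of a fixed set one at a time. Each repeats an earlier bucket with conditional probability at most $j/b_2$. Since $16ej/b_2\le1/e$, the probability that some set of size $j$ fails is at most
$$\Big(\frac{eK}j\Big)^j\Big(\frac{16ej}{b_2}\Big)^{js_2/16}\le\Big(16e^3\frac K{b_2}e^{-s_2/16}\Big)^j\le20^{-j}$$
for large $C_1$. Summing over $j$ proves the claim.

In particular, the $k+1$ largest entries of $X$ meet at least $n/256$ buckets. By (3),
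$$x_{k+1}\le C\alpha/b_2\le C\alpha\ell/L.\tag{5}$$

**Step 4: large entries.** Suppose $k\ge1$. We follow the expander argument of [21]. Sort the positions by decreasing magnitude and divide them into consecutive groups $S_0,S_1,\dots$ of size $k$, the last possibly smaller. Call an incidence a *repeat* if its bucket contains an earlier position.

The first $j\le k$ positions have at most $js_2/16$ repeats. By summation by parts, the repeats in $S_0$ carry total weight at most $s_2\|X_{S_0}\|_{1,1}/16$. Hence $\|\Phi_2X_{S_0}\|_1\ge\frac78s_2\|X_{S_0}\|_{1,1}$.

For $m\ge1$, expansion of $S_0\cup S_m$ shows that $S_m$ has at most $ks_2/8$ incidences with the buckets that meet $S_0$. Each has weight at most $\|X_{S_{m-1}}\|_{1,1}/k$. Summing over the buckets that meet $S_0$ gives
$$4\alpha\ge\frac{\|\Phi_2X\|_1}{s_2}\ge\frac78\sum_{j\le k}x_j-\frac18\|X\|_{1,1}.\tag{6}$$
This inequality is trivial when $k=0$.

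All the events above hold together with probability at least $0.6$. On their intersection, (4)–(6) give
$$\|X\|_{1,1}\le\sum_{j\le k}x_j+k_1x_{k+1}+\sum_{j\ge k_1}x_j\le\frac17\|X\|_{1,1}+C\alpha\big(1+\ell^2+\sqrt{K/L}\big).$$
Since $\ell^2\le C\sqrt{K/L}$, the theorem follows. ∎

### S3. Proof of Theorem 3.2

**Upper bound.** Use the operator of Theorem 3.1 and a minimum distance estimator [22]. Let $\mathcal Y$ consist of the sets $\{i:[\mathcal A(X)]_i>0\}$ with $\operatorname{rank}X\le2r$. By (T1), its VC dimension is at most $10v$. Let $\hat M$ minimize
$$\Delta(M')=\max_{E\in\mathcal Y}\Big|\sum_{i\in E}\big(y_i-[\mathcal A(M')]_i\big)\Big|$$
over the compact set $\mathcal M$.

The total count $Y$ is Poisson with mean at most $I$. Given $Y$, the counts are multinomial. Hence (T2) gives
$$\mathbb E\Delta(M)\le C\,\mathbb E\sqrt{vY}+\mathbb E|Y-\mathbb EY|\le C\sqrt{rdI}.$$
The positive and negative supports of $\mathcal A(\hat M-M)$ both belong to $\mathcal Y$. Therefore
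$$\|\mathcal A(\hat M-M)\|_1\le2\Delta(\hat M)+2\Delta(M)\le4\Delta(M).$$
Theorem 3.1 and the trivial bound $\|\hat M-M\|_{1,1}\le2I$ give the result.

**Lower bound.** We use Assouad's method, with a bound on the total information of the kind used in [9]. Fix any physical operator with $\Lambda\le L$, and discard the matrices $A_i$ that are zero.

Choose $r-1$ disjoint groups of $g=\lfloor d_1/(r-1)\rfloor$ rows, and $\lfloor d/2\rfloor$ disjoint pairs of columns. Give each row $a$ a sign $\varsigma_a$. For each combination $u$ of a group and a pair, let $E_u$ have entries $(\varsigma_a,-\varsigma_a)$ on that pair of columns for each row $a$ of the group, and zeros elsewhere.

There are $m=(r-1)\lfloor d/2\rfloor\ge rd/6$ such matrices. Their supports are disjoint and cover $2gm\ge K/3$ positions. For $\theta\in\{\pm1\}^m$, put
$$M_\theta=\frac IK\Big(\mathbf 1+\delta\sum_u\theta_uE_u\Big),\qquad\delta^2=\min\Big\{\frac14,\frac{mK}{16IL}\Big\}.$$
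Each group of rows contributes rank at most one to the sum, so $M_\theta\in\mathcal M$.

The Kullback–Leibler divergence between Poisson laws with means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/\mu'$. Hence changing $\theta_u$ alone gives a divergence of at most
$$\kappa_u=\frac{8\delta^2I}{K}\sum_i\frac{\langle A_i,E_u\rangle^2}{\|A_i\|_{1,1}}.$$
For independent uniform row signs, non-negativity of $A_i$ gives
$$\mathbb E_\varsigma\sum_u\langle A_i,E_u\rangle^2\le\|A_i\|_F^2\le\|A_i\|_\infty\|A_i\|_{1,1}.$$
We can therefore fix the signs so that $\sum_u\kappa_u\le8\delta^2IL/K\le m/2$.

Take $\theta$ uniformly at random. By Pinsker's inequality, any estimate of $\theta$ has an expected number of wrong signs of at least
$$\frac12\sum_u\big(1-\sqrt{\kappa_u/2}\big)\ge m/4.$$
Given $\hat M$, estimate $\theta_u$ by the alternative that is nearer in $\ell_1$ on the support of $E_u$. A wrong sign forces an error of at least $2g\delta I/K$ on that support. The worst-case expected error is thus at least $\delta I/12$. ∎

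### S4. Proof of Theorem 3.3

For the lower bound, consider matrices supported on the first $r$ rows. The operator restricted to these $rd$ positions has $\Lambda\le\min\{L,rd\}$. Apply the lower bound of Section S3 with $d_1=r$, and use $\|X\|_F\ge\|X\|_{1,1}/\sqrt{rd}$ on this submatrix.

For the upper bound, take $C_3$ to be a sufficiently large integer and $C_0\ge4C_3$. Note that
$$s=C_3\max\{rd/L,\log d\},\qquad s'\ge C_3r\log d,\qquad s'q'\ge C_3\log d.$$
By Chernoff's inequality, the following *degree bounds* hold with probability at least $0.9$. Each position occurs in at most $2s$ of the matrices $\phi_i$ of $\Phi$, and in at most $2s'$ of the matrices $\psi_i$ of $\Psi$. Each pair of distinct positions occurs together in at most $2s'q'$ of the $\psi_i$. In particular, the operator belongs to $\mathfrak A(N,L)$.

For i.i.d. Bernoulli matrices of any density $q$ and any fixed weights $\omega$, we have
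$$\mathbb E\Big\|\sum_i\omega_i\phi_i\Big\|\le C\big(\sqrt{qd}\,\|\omega\|_2+\|\omega\|_\infty\log d\big).\tag{7}$$
Indeed, each row or column has expected length at most $\sqrt{qd}\|\omega\|_2$. It satisfies (T4) with $\sigma^2=q\|\omega\|_2^2$ and $B=\|\omega\|_\infty$. A union bound over the $2d$ rows and columns, followed by (T5), gives (7).

Define
$$T=\{X:\|X\|_F\le1,\ \|X\|_*\le3\sqrt r\}.$$

**Lemma S1.** *There is $c_1\in(0,1/2)$ such that, with probability at least $0.8$, every $X\in T$ with $\|\Phi X\|_2\le c_1\sqrt s$ satisfies $\sum_{j>r}x_j^2\le1/16$.*

*Proof.* Put $\epsilon=10^{-3}$ and $J=\epsilon^2/q$.

*Entries with $j>J$.* Let $\tau^2=\sum_{j>J}x_j^2$, and suppose $\tau>0$. Put $Y_e=\min\{|X_e|,x_{\lfloor J\rfloor+1}\}$. Then $\|Y\|_F\ge\tau$ and $\|Y\|_\infty^2\le\|Y\|_F^2/J$. It follows that
$$\mathbb E\langle\phi,Y\rangle^4\le(3+\epsilon^{-2})\big(q\|Y\|_F^2\big)^2.$$
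Contraction and Hölder's inequality give
$$\mathbb E|\langle\phi,X\rangle|\ge\mathbb E|\langle\phi,Y\rangle|\ge\epsilon\sqrt q\,\tau/2.$$
By symmetrization, contraction and (7),
$$\mathbb E\sup_{X\in T}\big(n\,\mathbb E|\langle\phi,X\rangle|-\|\Phi X\|_1\big)\le6\sqrt r\,\mathbb E\Big\|\sum_{i\le n}\phi_i\Big\|\le C\sqrt{rds}.$$
Thus, with probability at least $0.9$, all $X\in T$ satisfy
$$\epsilon\tau/2\le\|\Phi X\|_2/\sqrt s+C/\sqrt{C_3}.$$
For small $c_1\le\epsilon$ and large $C_3$, the hypothesis of the lemma gives $\tau^2\le\epsilon$. This completes the proof if $J<r$.

*Entries with $r<j\le J$.* Let $j_l=2^lr$, where $l\ge0$ ranges over the indices with $j_l\le\min\{J,d^2\}$. There are $l_*\le5\log d$ such indices. Put $n_l=\lceil j_ls/8\rceil\le j_ls$.

Let $\mathcal W$ be the set of non-negative vectors $t=(t_l)$ such that each $j_lt_l^2$ is a multiple of $\epsilon/l_*$ and $\sum_lj_lt_l^2\le2$. Then $|\mathcal W|\le2^{3l_*/\epsilon}\le d^{15/\epsilon}$. For $t\in\mathcal W$ and an array of matrices $\chi=(\chi_{lk})$, define
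$$F_t(\chi)=\sup_{X\in T}\sum_l\sum_{k\le n_l}t_l\min\{t_l,|\langle\chi_{lk},X\rangle|\}.$$
Suppose the $\chi_{lk}$ are independent copies of $\phi$. Symmetrization, contraction and (7) give
$$\begin{aligned}\mathbb EF_t&\le\sqrt q\sum_ln_lt_l+6\sqrt r\,\mathbb E\Big\|\sum_{l,k}t_l\chi_{lk}\Big\|\\&\le2\epsilon s+C\big(s\sqrt{rd/n}+\log d\big)\le3\epsilon s.\end{aligned}\tag{8}$$
Here we used $\sum_lj_l\le2J$, $\sum_ln_lt_l^2\le2s$ and $t_l\le\sqrt{2/r}$.

We next extract such an array from $\Phi$. Extend $\phi_1,\dots,\phi_n$ to an infinite i.i.d. sequence, and let $(\tilde\phi_i)$ be an independent copy of that sequence. Fix a chain of sets $S_0\subset S_1\subset\cdots$ with $|S_l|=j_l$, and put $S_{-1}=\emptyset$. Say that $\phi_i$ has *type $l$* if it has exactly one non-zero entry in $S_l$, and this entry lies outside $S_{l-1}$. The types are mutually exclusive, and type $l$ has probability at least $j_lq/4$.

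To form $\chi_{lk}$, take the $k$-th matrix $\phi_i$ of type $l$ and replace its entries on $S_l$ by those of $\tilde\phi_i$. Whether a matrix has type $l$ depends only on its entries in $S_l$. Hence, for a fixed chain, the $\chi_{lk}$ are independent copies of $\phi$.

Reveal the array one level at a time, and write the Doob decomposition $F_t-\mathbb EF_t=\sum_lD_l$. Consider these events at level $l$:

- (a) At least $n_l$ of $\phi_1,\dots,\phi_n$ have type $l$.
- (b) At most $2\epsilon n_l$ of the $\chi_{lk}$ have a non-zero entry in $S_l$.
- (c) $D_l\le\epsilon n_lt_l^2$.

Each fails with probability at most $e^{-\epsilon^2j_ls/4}$. For (a) and (b), this follows from binomial tail bounds and $j_lq\le\epsilon^2$. For (c), apply McDiarmid's inequality conditionally on the earlier levels: changing one $\chi_{lk}$ changes $F_t$ by at most $t_l^2$.

The function $F_t$ does not depend on the chain. Therefore the events at level $l$ depend on the chain only through $(S_0,\dots,S_l)$, for which there are at most $d^{2j_l}$ choices. The total failure probability, over all chains and all $t\in\mathcal W$, is at most
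$$3d^{15/\epsilon}\sum_ld^{2j_l}e^{-\epsilon^2j_ls/4}\le0.1$$
for large $C_3$. Outside this event, (8) and (c) give $F_t\le5\epsilon s$ for every chain and every $t$.

Now let $X$ satisfy the hypothesis of the lemma, and let $S_l$ hold its $j_l$ largest entries. Since $\sum_lj_lx_{j_l}^2\le2$, rounding down gives $t\in\mathcal W$ with $t_l\le x_{j_l}$ and
$$\sum_{r<j\le J}x_j^2\le\sum_lj_lx_{j_l}^2\le\sum_lj_lt_l^2+\epsilon.$$
If $\chi_{lk}$ comes from $\phi_i$ and vanishes on $S_l$, the two matrices differ by one signed entry in $S_l$. Therefore
$$t_l\le|\langle\phi_i,X\rangle|+\min\{t_l,|\langle\chi_{lk},X\rangle|\}.$$
Multiply by $t_l$ and sum over these pairs $(l,k)$. The indices $i$ are distinct, and they are at most $n$ by (a). By (b) and Cauchy–Schwarz,
$$(1-2\epsilon)\frac s8\sum_lj_lt_l^2\le\sqrt{2s}\,\|\Phi X\|_2+5\epsilon s\le7\epsilon s.$$
Thus $\sum_lj_lt_l^2\le57\epsilon$, and $\sum_{j>r}x_j^2\le59\epsilon<1/16$. ∎

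**Lemma S2.** *With probability at least $0.9$, every $X\in T$ satisfies $\|\Psi^*\Psi X/s'-X\|_{[r]}\le1/4$.*

*Proof.* Fix a set $S$ of $r$ positions and a matrix $Z$ supported on $S$ with $\|Z\|_F=1$. Put $w=\Psi Z$. The length $\|w\|_2$ is a convex $1$-Lipschitz function of the entries of $\Psi$, and its second moment is $s'$. By (T3),
$$\big|\|w\|_2^2/s'-1\big|\le1/16\tag{9}$$
except with probability $Ce^{-cs'}$.

Condition on the entries of the $\psi_i$ in $S$, and assume (9). Note that $\|w\|_\infty\le\sqrt r$. The quantity $G=\sup_{X\in T}\langle w,\Psi X_{S^c}\rangle$ is convex and $\sqrt{2s'}$-Lipschitz in the remaining entries. By Jensen's inequality, inserting fresh entries on $S$ can only increase its expectation. So (7) gives
$$\mathbb EG\le C\big(s'\sqrt{rd/n}+r\log d\big)\le s'/32.$$
By (T3), $G\le s'/16$ except with probability $Ce^{-cs'}$.

Take a union bound over a $1/4$-net of the unit sphere on each $S$. There are at most $(9d^2)^r$ points, and $s'\ge C_3r\log d$. Passing from the nets to the spheres gives, for all $S$ and all $X\in T$,
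$$\|(\Psi^*\Psi X_S)_S/s'-X_S\|_F\le\tfrac18,\qquad\|(\Psi^*\Psi X_{S^c})_S/s'\|_F\le\tfrac18.$$
Adding these bounds proves the lemma. ∎

The degree bounds and both lemmas hold together with probability at least $0.6$. Fix such an operator.

**Deterministic error bound.** Put
$$\rho(X)=\|\Phi X\|_2/\sqrt s+\|\Psi^*\Psi X\|_{[r]}/s'.$$
Let $X\in T$ have $\|X\|_F=1$. If $\|\Phi X\|_2\le c_1\sqrt s$, Lemma S1 gives $\|X\|_{[r]}\ge3/4$, and then Lemma S2 gives $\rho(X)\ge1/2$. So $\rho(X)\ge c_1$ in either case. With $\lambda=3/c_1$, every matrix $X$ therefore satisfies
$$\|X\|_F\le\frac\lambda3\rho(X)+\frac{\|X\|_*}{3\sqrt r}.\tag{10}$$

Take $X=M^\star-M$. Then $\rho(X)\le R(M)+R(M^\star)$. Mirsky's inequality for singular values, $\|M+X\|_*\ge\sum_j|\sigma_j(M)-\sigma_j(X)|$, and optimality in (2) give
$$\|X\|_*\le2\sqrt r\|X\|_F+2\|M-M_r\|_*+\lambda\sqrt r\big(R(M)-R(M^\star)\big).$$
Substituting both bounds in (10) yields
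$$\|M^\star-M\|_F\le2\lambda R(M)+2\|M-M_r\|_*/\sqrt r.\tag{11}$$

**Noise.** The first block receives flux at most $I/2$, so $\mathbb E\|z-\Phi M\|_2^2\le8s^2I$.

For the second block, put $\xi=\Psi^*(z'-\Psi M)/s'$. Each $\xi_e$ is four times a centered difference of two independent Poisson variables. By the degree bounds,
$$\operatorname{Var}\xi_e=\frac4{s'}\sum_fM_f\,\#\{i:(\psi_i)_e(\psi_i)_f\ne0\}\le8M_e+8q'I.$$
These variances sum to at most $16rq'I$ over any $r$ positions, since $rq'\ge1$. Bernstein's inequality and a union bound show that, with probability at least $1-2d^2e^{-u}$,
$$\|\xi\|_{[r]}\le C\big(\sqrt{rq'Iu}+\sqrt r\,u\big).$$
We integrate this tail and use $rq'\log d\le s$ and $r\log^2d\le d\log d\le sI$. This gives $\mathbb E\|\xi\|_{[r]}\le C\sqrt{sI}$.

Hence $\mathbb ER(M)\le C\sqrt{I(rd/L+\log d)}$. Taking expectations in (11) completes the proof. ∎
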